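# Memory requirements for interaction heritability

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-regression estimates the variance explained by $k$-fold interactions among $d$ SNPs from about $d^k$ running sums. We ask how much of that storage is needed. For any procedure making $p$ passes over $n\leqslant d^k$ subjects with $S$ bits of memory, we show that the worst case mean squared error is at least a constant multiple of
$$\min\Bigl\{1,\ \frac{d^k}{n^2}+\frac{d^{2k}}{n^2pS}\log\Bigl(1+\frac n{d^{k-1}}\Bigr)\Bigr\}.$$
Once the memory can hold a few subjects, this bound is attained within a constant factor for $n\leqslant d^{k-1}$ and for $n\geqslant d^{k-1+\eta}$, and within a factor $\log d$ in between. For pairwise interactions and one pass it is attained throughout.

There are two regimes. In large samples it is optimal to hash the running sums, and doubling $n$ divides the required memory by about four. In small samples it is optimal to store whole subjects, and doubling $n$ divides it by two. The second regime matters for $k\geqslant3$. There the dependence among the interaction predictors saves a power of $d$ in memory.

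## 1 Introduction

Owen (2012) estimates heritability by summing squared quasi-regression coefficients and removing the bias, following Owen (2000). For the linear model, the mean squared error of that estimate is now known to be $O(1/n+d/n^2)$, and order $\sqrt d$ subjects are necessary (Dicker, 2014; Verzelen and Gassiat, 2018; Kong and Valiant, 2018).

The method extends to interactions, at the price of one running sum per predictor. A million SNPs give $5\times10^{11}$ sums for pairs and over $10^{17}$ for triples, all to produce one number. Owen (2012) analyzes the interaction model by analogy with a large linear model, while pointing out that its predictors are only uncorrelated. We ask how much must be remembered to estimate interaction heritability, and whether that analogy gives the right answer. We find that it does for $n$ well above $d^{k-1}$, and that it fails by a power of $d$ for $n$ well below $d^{k-1}$.

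The closest earlier results concern other testing problems. Diakonikolas et al. (2019) and Li and Lyu (2025) give memory bounds for uniformity testing, the latter for several passes and up to logarithmic factors. Dagan and Shamir (2018) and Garg et al. (2026) treat sparse planted signals. The preprint arXiv:2612.42591 gives tradeoffs for problems such as non-Gaussian component analysis. Szabó et al. (2023) test a dense Gaussian mean under limits on communication. We know of no earlier determination of the memory needed for the variance explained by interactions. The sources of our techniques are credited where we use them.

## 2 Notation and models

The standardized SNPs $x_1,\dots,x_d$ are independent, with known distributions of mean 0 and variance 1. Each takes at most three values. The phenotype satisfies $|y|\leqslant1$. Its distribution given $\boldsymbol x$ is otherwise arbitrary, and it need not be centered. The subjects $(\boldsymbol x_i,y_i)$, $i=1,\dots,n$, are independent copies of $(\boldsymbol x,y)$.

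A ***model of order $k$*** is a vector $\phi(\boldsymbol x)\in\mathbb R^D$ of orthonormal predictors that includes every product of $k$ distinct SNPs. We suppose that $|x_j|\leqslant\kappa$, $|\phi_u|\leqslant\kappa$ and $D\leqslant\kappa d^k$ for a constant $\kappa$. The quantity to be estimated is
$$\sigma^2_\phi=\|\beta\|^2\leqslant1,\qquad\text{where}\quad\beta=\mathbb E\bigl(y\,\phi(\boldsymbol x)\bigr).$$
When genotype frequencies are bounded away from zero, the linear and additive models of Owen (2012) have order 1, and the interaction and quadratic models have order 2.

Throughout, $d\geqslant16k$ and $2\leqslant n\leqslant d^k$. Order bounds are non-asymptotic. Their constants, and the positive constants $c$ and $C$, depend only on $k$ and $\kappa$. Matrix norms are spectral norms.

A ***$(p,S)$ procedure*** holds a state of $S$ bits and reads subjects $1,\dots,n$ in that order, $p$ times. Each new state is an arbitrary measurable function of the old state, the current subject, its index and the pass number. The output is a function of the last state. All these functions may depend on a random seed independent of the data. We do not charge for the seed or for computation within one update. Thus transforming each subject separately before it is read gives another $(p,S)$ procedure.

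Let
$$R=\inf\sup\mathbb E\bigl((\hat\sigma^2-\sigma_\phi^2)^2\bigr),$$
with the infimum over $(p,S)$ procedures and the supremum over distributions of $y$ given $\boldsymbol x$. The estimate 0 shows that $R\leqslant1$. We will compare $R$ with
$$R^*=\min\Bigl\{1,\ \frac{d^k}{n^2}+\frac{d^{2k}}{n^2pS}\log\Bigl(1+\frac n{d^{k-1}}\Bigr)\Bigr\}.\tag{1}$$

## 3 Estimates that use little memory

Write $\phi_i=\phi(\boldsymbol x_i)$. For a symmetric matrix $G$, let
$$U_G=\binom n2^{-1}\sum_{i<i'}y_iy_{i'}\,\phi_i^{\mathsf T}G\phi_{i'}.$$
Then $U_I$ is the bias corrected quasi-regression estimate. We have $\mathbb E(U_G)=\beta^{\mathsf T}G\beta$. Because $\mathbb E((y\,v^{\mathsf T}\phi)^2)\leqslant\|v\|^2$ for every $v$, the usual variance formula for a $U$-statistic gives
$$\mathrm{Var}(U_G)\leqslant\frac4n\|G\beta\|^2+\frac4{n^2}\mathrm{tr}(G^2).\tag{2}$$

Every number accumulated below is bounded by a fixed power of $d$. Keeping such numbers, and the phenotypes, to $O(\log d)$ bits adds an error of $O(1/n)$, which is absorbed in the bounds.

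The first way to save memory is to hash the predictors into buckets, as in Alon et al. (1999) and Charikar et al. (2002).

**Proposition 1.** *If $S\geqslant C\log d$, then*
$$R=O\Bigl(\frac{d^k}{n^2}+\frac{d^{2k}\log d}{n^2pS}\Bigr).$$

*Proof.* Let $H\in\mathbb R^{m\times D}$ have independent columns, each with a random sign in a uniformly chosen row and zeros elsewhere. Put $G=H^{\mathsf T}H$. Its diagonal entries are 1. Its entries above the diagonal are uncorrelated, with mean 0 and variance $1/m$. Therefore $\mathbb E((\beta^{\mathsf T}G\beta-\sigma_\phi^2)^2)\leqslant2/m$ and $\mathbb E(G^2)=(1+(D-1)/m)I$. From (2) and $n\leqslant d^k$,
$$\mathbb E\bigl((U_G-\sigma_\phi^2)^2\bigr)\leqslant\frac2m+\Bigl(\frac4n+\frac{4D}{n^2}\Bigr)\Bigl(1+\frac Dm\Bigr)=O\Bigl(\frac{d^k}{n^2}+\frac{d^{2k}}{n^2m}\Bigr).\tag{3}$$
The contribution of one bucket to $U_G$ is determined by the sum and the sum of squares of one coordinate of $v_i=y_iH\phi_i$. Each pass can handle $\lfloor cS/\log d\rfloor$ buckets. Take $m=\min(D,p\lfloor cS/\log d\rfloor)$. □

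The second way uses the fact that all $D$ predictors of a subject are determined by $2d$ bits. We store some subjects and compare them with later ones, as Diakonikolas et al. (2019) do in counting collisions.

**Proposition 2.** *If $S\geqslant Cd$, then*
$$R=O\Bigl(\frac{d^k}{n^2}+\frac{d^{k+1}}{npS}\Bigr).$$

*Proof.* In each pass, store $\lfloor cS/d\rfloor$ new subjects from the first half of the data and pair them with all $n'=\lceil n/2\rceil$ subjects of the second half. In all, $m=\min(\lfloor n/2\rfloor,p\lfloor cS/d\rfloor)$ subjects get stored. The average of $y_iy_{i'}\phi_i^{\mathsf T}\phi_{i'}$ over these $mn'$ pairs is unbiased. By the bounds used for (2), its variance is at most $1/m+1/n'+D/(mn')=O(d^k/(mn))$. □

For pairwise interactions the two devices can be combined. With a buffer of subjects the running sums are updated less often, so they can be kept to lower precision.

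**Proposition 3.** *If $k=2$, $p=1$ and $S\geqslant Cd$, then $R=O(R^*)$.*

*Proof.* Let $r=n/d$ and $L=\log(1+r)$. Proposition 2 covers $r\leqslant2$, and Proposition 1 covers $r\geqslant d^{1/4}$. For the other $r$ we may suppose that $S\geqslant d^2/r^2\geqslant d^{3/2}$, since otherwise $R^*=1$.

Use the hashed vectors $v_i$ with $m=\min(D,\lfloor cS/L\rfloor)$. Read the subjects in $\nu=O(r^3)$ batches of at most $cS/d$, storing the current batch. Let $t_j$ be the sum of $v_i$ over batch $j$. Pairs within a batch are handled directly. The other pairs contribute $\sum_jt_j^{\mathsf T}(t_1+\dots+t_{j-1})$ to $\binom n2U_G$.

We replace these partial sums by $\widetilde T_0=0$ and $\widetilde T_j=\widetilde T_{j-1}+t_j+\xi_j$. Here $\xi_j$ rounds each coordinate, independently and without bias, to an adjacent multiple of $\Delta=(nd^2/(m\nu))^{1/2}$. The resulting change is $\sum_j\xi_j^{\mathsf T}(t_{j+1}+\dots+t_\nu)$.

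Given the data and $H$, the $\xi_j$ are martingale differences. Any fixed sum of distinct $v_i$ has mean squared norm at most $nD+n^2=O(nd^2)$. So the change has mean square $O(\nu\Delta^2nd^2)=O(n^2d^4/m)$. After division by $\binom n2^2$ this is within (3).

Also $\mathbb E(\|\widetilde T_j\|^2)=O(nd^2)$. By Markov's inequality, with probability $1-O(r^{-2})$ all the integer vectors $\widetilde T_j/\Delta$ have squared norm at most $m\nu^2r^2$. There are at most $(C\nu r)^m$ such vectors, so $O(mL)$ bits hold one of them. On overflow we report 0, which adds $O(d^2/n^2)$ to the risk. □

## 4 Optimality

To bound $R$ from below, we show that an accurate procedure yields one that is correlated with a quasi-regression statistic on pure noise.

Let $b=\lfloor d/k\rfloor$, $q=b^{k-1}$ and $N=b^k$. Let $a_i\in\mathbb R^q$ be a tensor product of $k-1$ independent uniform vectors in $\{-1,1\}^b$, with $a_i=1$ when $k=1$. Let $g_i\sim\mathcal N(0,I_b)$. All of these are independent. Put
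$$Q=\sum_{i<i'}(a_i^{\mathsf T}a_{i'})(g_i^{\mathsf T}g_{i'})\qquad\text{and}\qquad\Gamma=\sup|\mathbb E(AQ)|,$$
where $A\in\{0,1\}$ is the output of a $(p,S)$ procedure reading the pairs $(a_i,g_i)$.

We will need one moment bound. If $\psi$ is a tensor product of at most $k$ independent vectors, each having independent standardized coordinates bounded by $\kappa$, then
$$\mathbb E\bigl((v^{\mathsf T}\psi)^8\bigr)\leqslant C\|v\|^8.\tag{4}$$
For one factor this follows from Hoeffding's inequality. Minkowski's inequality extends it by induction.

**Proposition 4.** $R\geqslant c\min(1,N^2/\Gamma^2)$.

*Proof.* Take $k$ disjoint groups of $b$ SNPs and let $\psi=\boldsymbol x^{(1)}\otimes\dots\otimes\boldsymbol x^{(k)}$. Its $N$ coordinates are among the predictors. Let $e$ be a standard logistic variable independent of $\boldsymbol x$, with density $f$. Put $u=-f'(e)/f(e)=\tanh(e/2)$.

Given $(\boldsymbol x,e)$, draw independent signs with means $x_j/\kappa$ in the first $k-1$ groups and $ux_j/\kappa$ in the last. Given only $e$, these signs are independent and fair. Multiply those in the last group by independent half-normal variables. This produces a pair $(a,g)$ with the distribution above and
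$$\mathbb E(a\otimes g\mid\boldsymbol x,e)=\gamma u\psi,\qquad\gamma=\kappa^{-k}\sqrt{2/\pi}.$$
A procedure reading $(a_i,g_i)$ can simulate $(\boldsymbol x_i,e_i)$ from its conditional distribution. So every $(p,S)$ procedure reading the $(\boldsymbol x_i,e_i)$, with output $A\in\{0,1\}$, satisfies
$$\Bigl|\mathbb E\Bigl(A\sum_{i<i'}u_iu_{i'}\psi_i^{\mathsf T}\psi_{i'}\Bigr)\Bigr|\leqslant\Gamma/\gamma^2.\tag{5}$$

Now give subject $i$ its own coefficient vector $\theta_i\in\mathbb R^N$ and the phenotype $y_i=\mathrm{sign}(\theta_i^{\mathsf T}\psi_i+e_i)$. Let $\hat\sigma^2$ be any $(p,S)$ estimate, and let $A=1\{\hat\sigma^2\geqslant\epsilon/64\}$, where
$$\epsilon=\min\bigl(\epsilon_0,\ \gamma^2N/(4\Gamma)\bigr)$$
for a small constant $\epsilon_0$. Write $F(\theta_1,\dots,\theta_n)=\mathbb E(A)$. This function is smooth with bounded derivatives. Differentiating the logistic densities gives
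$$\sum_{i<i'}\nabla_{\theta_i}\cdot\nabla_{\theta_{i'}}F=\mathbb E\Bigl(A\sum_{i<i'}u_iu_{i'}\psi_i^{\mathsf T}\psi_{i'}\Bigr).$$
For fixed coefficients, $y_i$ is a function of $(\boldsymbol x_i,e_i)$. Hence (5) bounds this expression at every $(\theta_1,\dots,\theta_n)$.

Let the $\theta_i$ be jointly Gaussian with mean zero, variance $(\epsilon/N)I$ and cross-covariance $\rho(\epsilon/N)I$. The Gaussian interpolation formula gives
$$\frac{\mathrm d}{\mathrm d\rho}\mathbb E_\rho(F)=\frac\epsilon N\,\mathbb E_\rho\Bigl(\sum_{i<i'}\nabla_{\theta_i}\cdot\nabla_{\theta_{i'}}F\Bigr),$$
and so $|\mathbb E_1(F)-\mathbb E_0(F)|\leqslant1/4$.

At $\rho=0$ the $y_i$ are independent fair signs, independent of the genotypes. That is a valid model with $\sigma_\phi^2=0$.

At $\rho=1$ the subjects share one $\theta$, and given $\theta$ they are independent with $\mathbb E(y\mid\boldsymbol x)=\tanh(\theta^{\mathsf T}\psi/2)$. Since $N\geqslant16$, Chebyshev's inequality gives $\epsilon/2\leqslant\|\theta\|^2\leqslant3\epsilon/2$ with probability at least $1/2$. For such $\theta$, using $t\tanh(t/2)\geqslant t^2/2-t^4/24$ and (4),
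$$\|\theta\|\,\sigma_\phi\geqslant\mathbb E(y\,\theta^{\mathsf T}\psi)\geqslant\tfrac12\|\theta\|^2-C\|\theta\|^4\geqslant\tfrac14\|\theta\|^2$$
when $\epsilon_0$ is small enough. Then $\sigma^2_\phi\geqslant\epsilon/32$.

Write the worst case risk of $\hat\sigma^2$ as $\tau(\epsilon/64)^2$. By Markov's inequality, $\mathbb E_0(F)\leqslant\tau$ and $\mathbb E_1(F)\geqslant(1-\tau)/2$. Therefore $\tau\geqslant1/6$. □

**Theorem 1.** *For every model of order $k$ and all $p,S\geqslant1$, we have $R\geqslant cR^*$.*

*Proof.* First, $\Gamma^2\leqslant\mathbb E(Q^2)=\binom n2N$. Second, Lemma 5 of the appendix gives
$$\Gamma^2=O\Bigl(nN+\frac{n^2pS}{\log(1+n/q)}\Bigr).$$
Substitute each bound into Proposition 4, using $N\geqslant cd^k\geqslant cn$ and $q\leqslant d^{k-1}$. The larger of the two results is at least $cR^*$. □

**Theorem 2.** *For a model of order $k$, the risk $R$ lies between two constant multiples of $R^*$ in each of these cases:*

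*(a) $n\leqslant d^{k-1}$ and $S\geqslant Cd$;*

*(b) $n\geqslant d^{k-1+\eta}$ and $S\geqslant C\log d$, with the upper constant depending also on $\eta>0$;*

*(c) $k=2$, $p=1$ and $S\geqslant Cd$.*

*Whenever $S\geqslant Cd$, we have $cR^*\leqslant R\leqslant CR^*\log d$.*

*Proof.* The lower bound is Theorem 1. In case (a) the logarithm in (1) is at least $n/(2d^{k-1})$, and Proposition 2 applies. In case (b) it is at least $\eta\log d$, and Proposition 1 applies. Case (c) is Proposition 3. For $n>d^{k-1}$ the logarithm is at least $\log2$, so Proposition 1 and case (a) give the last claim. □

In cases (a) and (b), with $n^2/d^k$ large, the total memory $pS$ needed for a fixed small error is therefore of order
$$\frac{d^{k+1}}n\quad\text{for } n\leqslant d^{k-1},\qquad\qquad\frac{d^{2k}\log d}{n^2}\quad\text{for } n\geqslant d^{k-1+\eta}.$$
Apart from the logarithm, the two expressions meet at $d^2$ bits for every $k$. For pairwise interactions, one pass with the $d\log d$ bits used by linear quasi-regression needs order $d^{3/2}$ subjects, and that many suffice.

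Theorem 1, applied with $k=1$ and $D$ SNPs, shows that a linear model with $D$ independent predictors needs order $D^2n^{-2}\log D$ bits. For $k\geqslant3$ and $n\leqslant d^{k-1}$, the interaction model needs less, by a factor of order $(d^{k-1}/n)\log d$. With unlimited memory the two models have the same risk, up to constants.

One may instead ask for the full accuracy $d^k/n^2$ in one pass. Then order $d^k\log(1+n/d^{k-1})$ bits are necessary. In case (b) that is the size of the quasi-regression sums. In case (a) it is $nd$, the size of the raw data. Neither can be reduced by more than a constant factor.

Outside case (c), we have not closed the logarithmic gap for $n$ just above $d^{k-1}$. We have not treated $n>d^k$ or linkage disequilibrium.

## Appendix

This appendix bounds $\Gamma$. In Lemmas 1 to 3 the seed and the $a_i$ are fixed, so the procedure is deterministic and its inputs are the independent Gaussian vectors $g_i$. Mutual information, in nats, is written $\mathcal I$.

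Let $\Pi_t$ list the $p$ states held just after subject $t$, and let $\Pi_0$ list the states at the starts of the passes. Positions outside $1,\dots,n$ hold no data and leave the state unchanged, so $\Pi_t$ is defined for all integers $t$. We use two facts, both obtained by following the procedure through its passes.

(F1) Let $s\leqslant t$. Then $\Pi_s$ and the data in $(s,t]$ determine $\Pi_v$ for $s\leqslant v\leqslant t$. Also $\Pi_t$ and the data outside $(s,t]$ determine the output, and every $\Pi_v$ with $v\leqslant s$ or $v\geqslant t$.

(F2) Let $\mathcal C=\{t_0<\dots<t_r\}$ be a set of *cuts*, and write $\Pi_{\mathcal C}=(\Pi_t)_{t\in\mathcal C}$. Given $\Pi_{\mathcal C}$, the data in the segments $(t_{j-1},t_j]$ and the data outside $(t_0,t_r]$ are mutually independent. Indeed, $\Pi_{\mathcal C}$ takes a specified value exactly when each part carries its specified entry states to its specified exit states.

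A *block* is an integer interval $B=(mw,(m+1)w]$, where $w\geqslant1$ is a power of 2 and the index $m$ is an integer. Define
$$T_B=\sum_{i\in B}a_i\otimes g_i,\qquad\Lambda_B=\Bigl\|\sum_{i\in B}a_ia_i^{\mathsf T}\Bigr\|=\|\mathrm{Cov}(T_B)\|,$$
and
$$h(B)=\mathcal I\bigl(g_B;\Pi_{(m+2)w}\mid g_{\leqslant mw},\,g_{>(m+2)w}\bigr).$$
Thus $h(B)$ measures what is remembered of $B$ one block later. We say that $\mathcal C$ is *clear of* $B$ if it has no point in $(mw,(m+2)w)$. In that case (F1) and independence of the inputs give
$$\mathcal I(g_B;\Pi_{\mathcal C})\leqslant h(B)\leqslant pS.\tag{6}$$

Finally, let $Z$ be a standard Gaussian vector, let $\Pi$ take finitely many values, and put $\Sigma=\mathrm{Cov}(Z\mid\Pi)$. Because the Gaussian distribution maximizes entropy for a given covariance,
$$\mathbb E\bigl(\|\mathbb E(Z\mid\Pi)\|^2\bigr)=\mathbb E\,\mathrm{tr}(I-\Sigma)\leqslant-\mathbb E\log\det\Sigma\leqslant2\,\mathcal I(Z;\Pi).\tag{7}$$

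Lemma 1 says that blocks of all lengths share one memory budget. It is a variant of the information bounds of Braverman et al. (2020, 2024). Braverman and Zamir (2025) make a similar division among time scales.

**Lemma 1.** *Summing over the blocks of length at most $\ell$ that meet a given interval of $\ell$ integers,*
$$\sum_B|B|\,h(B)\leqslant12\,\ell\,pS.$$

*Proof.* For $i\leqslant t$, let $\iota(i,t)=\mathcal I(g_i;\Pi_t\mid g_{<i},g_{>t})$. The chain rule gives $\sum_i\iota(i,t)\leqslant pS$ for each $t$.

For $B=(mw,(m+1)w]$ there are at least $w/2$ integers $t$ in $((m+3/2)w,(m+2)w]$. For each of them, (F1) gives
$$h(B)\leqslant\mathcal I(g_B;\Pi_t,g_{\leqslant mw},g_{>t})=\sum_{i\in B}\iota(i,t).$$
Sum over these $t$ and over $B$. A pair $(i,t)$ appears only when $w/2<t-i<2w$, and so for at most two blocks. At most $3\ell$ values of $t$ appear. □

Let $\lambda$ be the constant of Lemma 4 below. For a block $B$ with $|B|>q$, let $\nu_B$ be the number of powers of 2 in $(q,|B|]$. Then $\nu_B\geqslant c\log(1+|B|/q)$. Put
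$$V_B=\frac{4pS}{\nu_B}\Bigl(12\lambda|B|+\sum_{J\subseteq B,\ |J|>q}(\Lambda_J-\lambda|J|)_+\Bigr),\tag{8}$$
where $J$ ranges over blocks. This quantity is the same for all $(p,S)$ procedures.

**Lemma 2.** *If $|B|>q$ and $\mathcal C$ is clear of $B$, then $\mathbb E\bigl(\|\mathbb E(T_B\mid\Pi_{\mathcal C})\|^2\bigr)\leqslant V_B$.*

*Proof.* Divide $B$ into blocks $J$ of length $w$, and consider those whose index $m$ has a given parity. Enlarge $\mathcal C$ to $\mathcal C'$ by adding $mw$ and $(m+2)w$ for each of them. Then $\mathcal C'$ is clear of these blocks, and they lie in different segments.

Put $\mu_J=\mathbb E(T_J\mid\Pi_{\mathcal C'})$. By (F2), $\mathbb E(\mu_J^{\mathsf T}\mu_{J'})=\mathbb E(T_J^{\mathsf T}T_{J'})=0$ for $J\ne J'$. By (6) and (7), $\mathbb E(\|\mu_J\|^2)\leqslant2\Lambda_Jh(J)$. Conditioning down to $\Pi_{\mathcal C}$ and combining the two parities,
$$\mathbb E\bigl(\|\mathbb E(T_B\mid\Pi_{\mathcal C})\|^2\bigr)\leqslant4\sum_{J\subseteq B,\ |J|=w}\Lambda_Jh(J).$$
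Average this over the $\nu_B$ lengths $w>q$. Then use $\Lambda_Jh(J)\leqslant\lambda|J|h(J)+pS(\Lambda_J-\lambda|J|)_+$ and Lemma 1. □

The next lemma bounds how much of the product of two blocks is lost by centering each at its conditional mean. Its first part is akin to the interactive data processing inequality of Hadar et al. (2019).

**Lemma 3.** *Let $\mathcal C$ be clear of blocks $B$ and $B'$ that lie in different segments. Write $\Pi=\Pi_{\mathcal C}$, $K=(a_i^{\mathsf T}a_{i'})_{i\in B,\,i'\in B'}$, and*
$$X=T_B^{\mathsf T}T_{B'},\qquad Y=\bigl(T_B-\mathbb E(T_B\mid\Pi)\bigr)^{\mathsf T}\bigl(T_{B'}-\mathbb E(T_{B'}\mid\Pi)\bigr).$$
*Then $\delta=\mathbb E(X^2)-\mathbb E(Y^2)$ satisfies*
$$\delta\leqslant2\|K\|^2\bigl(h(B)+h(B')\bigr).$$
*If both blocks are longer than $q$, then also $\delta\leqslant4\max(\Lambda_B,\Lambda_{B'})(V_B+V_{B'})$.*

*Proof.* We may suppose $K\neq0$. Write $X=U^{\mathsf T}W$, where $U$ is linear in $g_B$, $W$ is linear in $g_{B'}$, and their covariances satisfy $C_U,C_W\preceq\omega I$. Let $\Sigma_U$ and $\Sigma_W$ be their covariances given $\Pi$. By (F2),
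$$\delta=\mathrm{tr}(C_UC_W)-\mathbb E\,\mathrm{tr}(\Sigma_U\Sigma_W).$$
Add independent Gaussian noise to obtain $U'$ and $W'$, each with covariance $\omega I$. Then $\Sigma_{U'}=\Sigma_U+\omega I-C_U$, and similarly for $W'$. Expanding $\mathrm{tr}(\Sigma_{U'}\Sigma_{W'})$ and using $\mathbb E(\Sigma_U)\preceq C_U$ and $\mathbb E(\Sigma_W)\preceq C_W$ gives the first inequality in
$$\delta\leqslant\mathbb E\,\mathrm{tr}\bigl(\omega^2I-\Sigma_{U'}\Sigma_{W'}\bigr)\leqslant-\omega^2\,\mathbb E\log\det\bigl(\omega^{-2}\Sigma_{U'}\Sigma_{W'}\bigr)\leqslant2\omega^2\bigl(\mathcal I(U';\Pi)+\mathcal I(W';\Pi)\bigr).\tag{9}$$
The second holds because the product has positive eigenvalues, and the third is (7).

Now $X=g_B^{\mathsf T}(K\otimes I_b)g_{B'}$. The singular value decomposition of $K$ lets us take $\omega=\|K\|$. Since $\mathcal I(U';\Pi)\leqslant\mathcal I(g_B;\Pi)$, and similarly for $W'$, the first claim follows from (6).

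For the second claim, take $U=T_B$, $W=T_{B'}$ and $\omega=2\max(\Lambda_B,\Lambda_{B'})$. Write $T_B=Pg_B$. The covariance of $g_B$ given $U'$ is $I-P^{\mathsf T}P/\omega\succeq I/2$. So we may represent
$$g_B=P^{\mathsf T}U'/\omega+Z_0+Z/\sqrt2,$$
where $U'$, $Z_0$, $Z$ and the remaining inputs are independent Gaussian vectors, and $Z$ is standard.

The function $f_\pi(v)=\Pr(\Pi=\pi\mid U'=v)$ has gradient $(\sqrt2/\omega)\,\mathbb E(PZ\,1_{\Pi=\pi}\mid U'=v)$. The logarithmic Sobolev inequality for $\mathcal N(0,\omega I)$ states that $\mathrm{Ent}(f)\leqslant(\omega/2)\,\mathbb E(\|\nabla f\|^2/f)$ (Boucheron et al., 2013). Therefore
$$\mathcal I(U';\Pi)=\sum_\pi\mathrm{Ent}(f_\pi)\leqslant\frac1\omega\mathbb E\bigl(\|\mathbb E(PZ\mid U',\Pi)\|^2\bigr)\leqslant\frac1\omega\mathbb E\bigl(\|\mathbb E(PZ\mid U',Z_0,\Pi)\|^2\bigr).$$
Given $U'$ and $Z_0$, each $g_i$ with $i\in B$ is a fixed function of $Z_i$. We then have another $(p,S)$ procedure with standard Gaussian inputs, whose block sum is $PZ$. Lemma 2 gives $\mathcal I(U';\Pi)\leqslant V_B/\omega$. The same argument applies to $W'$, and (9) completes the proof. □

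From here on the $a_i$ are random again.

**Lemma 4.** *There is a constant $\lambda$ such that, for disjoint blocks $B$ and $B'$ of length $w$,*
$$\mathbb E(\Lambda_B^2)=O(w^2)\quad\text{and}\quad\mathbb E\bigl((\Lambda_B-\lambda w)_+^2\bigr)=O(qw)\qquad\text{if }w>q,$$
$$\mathbb E\bigl((\|K\|^2-\lambda wq)_+\bigr)=O(q\sqrt w)\qquad\text{if }w\leqslant q.$$

*Proof.* Adding vectors can only increase these norms, so we fill any empty positions with independent copies. The case $k=1$ is immediate. Suppose that $k\geqslant2$, so $q\geqslant16$.

We use the following consequence of Corollary 2 of Tikhomirov (2018). Let $\xi_1,\dots,\xi_t$ be independent copies of a centered vector $\xi\in\mathbb R^r$ with identity covariance and $\mathbb E((v^{\mathsf T}\xi)^8)\leqslant C\|v\|^8$ for all $v$. If $t\geqslant2r$, then with probability at least $1-1/r$,
$$\Bigl\|\sum_j\xi_j\xi_j^{\mathsf T}\Bigr\|\leqslant C'\bigl(t+\max_j\|\xi_j\|^2\bigr),\tag{10}$$
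where $C'$ depends only on $C$. By (4), we can apply this to the $a_i$ with $t=\max(w,2q)$. Since $\|a_i\|^2=q$, we get $\Pr(\Lambda_B>C(w+q))\leqslant1/q$.

Next, let $Z=\|\sum_jc_jc_j^{\mathsf T}\|$ for any vectors $c_j$, with leading unit eigenvector $v$. Deleting $c_j$ lowers $Z$ by at most $(v^{\mathsf T}c_j)^2$. The squares of these decrements sum to at most $Z\max_j\|c_j\|^2$. The Efron–Stein inequality therefore gives $\mathrm{Var}(\Lambda_B)\leqslant q\,\mathbb E(\Lambda_B)$. A mean is within one standard deviation of a median, so $\mathbb E(\Lambda_B)=O(w+q)$. The claims for $w>q$ follow.

For $w\leqslant q$, enlarge $K$ to have $2w$ columns. Let $M$ be the largest squared norm of a row or column. Given the vector that indexes it, each such squared norm is a sum of at most $2w$ independent terms with mean $q$ and fourth moment $O(q^4)$. Its fourth central moment is thus $O(w^2q^4)$. Summing over rows and columns gives $\mathbb E((M-2wq)_+^4)=O(w^3q^4)$. Hence $\mathbb E(M^2)=O(w^2q^2)$ and $\Pr(M>3wq)=O(1/w)$.

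Given the $a_i$ for $i\in B$, the columns $c_j$ of $K$ are independent and centered. Their covariance is the Gram matrix $\Omega$ of those $a_i$, and $\Omega\preceq\Lambda_BI$. Take independent uniform sign vectors $\zeta_j\in\mathbb R^w$ and put
$$\xi_j=\Lambda_B^{-1/2}c_j+(I-\Omega/\Lambda_B)^{1/2}\zeta_j.$$
By (4), inequality (10) applies to both the $\xi_j$ and the $\zeta_j$. So $\|K\|^2\leqslant C(w\Lambda_B+M)$ with probability at least $1-2/w$. For a large enough $\lambda$, it follows that $\Pr(\|K\|^2>\lambda wq)=O(1/w)$.

Put $Z=\|K\|^2$ and $z=\mathbb E(Z^2)^{1/2}$. Efron–Stein, applied to both rows and columns, gives $\mathrm{Var}(Z)\leqslant2\,\mathbb E(MZ)=O(wqz)$. Once $w$ exceeds a constant, the median of $Z$ is at most $\lambda wq$. Then $z\leqslant\lambda wq+O(\sqrt{wqz})$, and so $z=O(wq)$. For bounded $w$ the same conclusion follows from $Z\leqslant wM$. Finally, by Cauchy–Schwarz,
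$$\mathbb E\bigl((Z-\lambda wq)_+\bigr)\leqslant z\Pr(Z>\lambda wq)^{1/2}=O(q\sqrt w).\qquad\square$$

We can now prove the main lemma. It uses a Whitney decomposition of the pairs $i<i'$. The cuts are placed so that the contributions of different block lengths add in mean square.

**Lemma 5.**
$$\Gamma^2=O\Bigl(nN+\frac{n^2pS}{\log(1+n/q)}\Bigr).$$

*Proof.* A *square* is a pair $e=(B,B')$ of blocks of equal length $w$, both meeting $[1,n]$, whose indices satisfy
$$m'-m\geqslant3\qquad\text{and}\qquad\lfloor m'/2\rfloor-\lfloor m/2\rfloor\leqslant2.$$
Then $m'-m\in\{3,4,5\}$ and $w\leqslant n$. There are at most $3n/w$ squares of length $w$, and each block belongs to at most six squares. Every pair of subjects with $i'-i\geqslant3$ lies in exactly one square, found at the largest length for which their block indices differ by at least 3. Thus
$$Q=Q_0+\sum_eX_e,\qquad X_e=T_B^{\mathsf T}T_{B'},$$
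where $Q_0$ contains the pairs with $i'-i\leqslant2$, and $\mathbb E(Q_0^2)\leqslant2nN$.

Write $w=2^\alpha16^j$ with $0\leqslant\alpha\leqslant3$. Sort the squares into 192 classes according to $\alpha$, $m\bmod16$ and $m'-m$. Within a class, let $r\in\{0,\dots,15\}$ be congruent to $m+8$ modulo 16. Give each square the three cuts
$$t_0=(m-1)w+o,\qquad t_1=(m+2)w+o,\qquad t_2=(m'+2)w+o,$$
where $o=r\,2^\alpha(16^j-1)/15\in[0,w)$. These cuts are clear of $B$ and $B'$. We call $[t_0,t_2]$ the span of the square. Its halves are $(t_0,t_1]\supseteq B$ and $(t_1,t_2]\supseteq B'$.

Every $t$ in the span has $\lfloor t/w\rfloor\in\{m-1,\dots,m+7\}$. Every cut $t$ of a longer square in the same class has $\lfloor t/w\rfloor\equiv r\equiv m+8$ modulo 16. So for two distinct squares in one class, either the spans are disjoint or the shorter span lies within one half of the longer square.

Condition on the seed and the $a_i$. Define $Y_e$, $K_e$ and $\delta_e$ as in Lemma 3, using the cuts of $e$. Call a variable *one-sided for $e$* if it is a sum of square integrable terms, each determined by the states at the cuts of $e$, the data outside its two halves, and the data in just one half. By (F2), $Y_e$ is orthogonal to every such variable.

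The following variables are one-sided for $e$. Here $e'\neq e$ is a square in the same class.

* The output $A$, by (F1).
* The difference $X_e-Y_e$, by expanding $Y_e$.
* $X_{e'}$, since no pair of subjects lies in opposite halves of both $e$ and $e'$.
* $Y_{e'}$ when $e'$ is no longer than $e$, by (F1).

In addition, $X_e$ and $X_{e'}$ are orthogonal, because they involve different pairs of subjects. It follows that within a class the variables $X_e-Y_e$ are mutually orthogonal, with second moments $\delta_e$. Summing over one class,
$$\Bigl|\mathbb E\Bigl(A\sum_eX_e\Bigr)\Bigr|=\Bigl|\mathbb E\Bigl(A\sum_e(X_e-Y_e)\Bigr)\Bigr|\leqslant\Bigl(\sum_e\delta_e\Bigr)^{1/2}.$$
Combining the classes and removing the conditioning,
$$\bigl(\mathbb E(AQ)\bigr)^2\leqslant4nN+384\sum_e\mathbb E(\delta_e).\tag{11}$$

For squares with $w\leqslant q$, the first part of Lemma 3 and (6) give
$$\delta_e\leqslant2\lambda qw\bigl(h(B)+h(B')\bigr)+4pS\bigl(\|K_e\|^2-\lambda wq\bigr)_+.$$
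By Lemma 1 with $\ell=n$, the first terms sum to $O(nqpS)$. By Lemma 4, the second terms have expected sum $O(pS\sum_w(n/w)q\sqrt w)=O(nqpS)$, since $w$ runs over powers of 2. These are within the claimed bound because $q\leqslant n/\log(1+n/q)$.

For squares with $w>q$, apply Minkowski's inequality and Lemma 4 to (8). With $w'$ running over powers of 2,
$$\mathbb E(V_B^2)^{1/2}=O\Bigl(\frac{pS}{\nu_B}\Bigl(w+\sum_{w'>q}\frac w{w'}\sqrt{qw'}\Bigr)\Bigr)=O\Bigl(\frac{w\,pS}{\log(1+w/q)}\Bigr).$$
The second part of Lemma 3, with Cauchy–Schwarz and Lemma 4, gives $\mathbb E(\delta_e)=O(w^2pS/\log(1+w/q))$. So these squares contribute
$$O\Bigl(npS\sum_{q<w\leqslant n}\frac w{\log(1+w/q)}\Bigr)=O\Bigl(\frac{n^2pS}{\log(1+n/q)}\Bigr)$$
to (11). The last step uses $\log(1+n/q)\leqslant C\sqrt{n/w}\,\log(1+w/q)$ for $q<w\leqslant n$. □
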